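# Proportional Fairness in Federated Learning without a Utility Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportionally fair federated learning maximizes the weighted sum of the clients' log-utilities. The convergence theorem for PropFair (Zhang et al., 2023) keeps every utility above half of its upper bound, and it has an error floor that no learning rate removes. We remove both the margin and the floor. Our clients keep sampling with probability proportional to the loss they observe, which gives exactly unbiased gradients. For non-convex losses we obtain upper bounds on rounds and samples governed by the *harmonic mean* of the utilities. Lower bounds match the number of rounds and the leading term in the number of samples. For convex losses we certify proportional fairness itself. An $\epsilon$-proportionally fair model takes $\Theta(\epsilon^{-3})$ client visits in the worst case, independently of the dimension and the number of clients.

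## 1 Introduction

In federated learning (FL), clients with different data train one model, and some benefit more than others. Proportional fairness (PF; Nash, 1950; Kelly, 1997) asks for a model from which no change improves the clients' utilities in relative terms on average. Zhang et al. (2023) brought this notion to FL. They give client $i$ the utility $u_i=M-f_i$, where $f_i$ is its expected loss, and their algorithm PropFair minimizes

$$\pi(\theta)=-\sum_{i=1}^n p_i\log u_i(\theta).$$

Their main theorem reaches only a neighborhood of a stationary point. It also assumes that all losses are at most $M/2$, so the implicit client weights $1/u_i$ differ by at most a factor of two. Fairness matters most when some utility is close to zero, where the logarithm is neither Lipschitz nor smooth. What does proportional fairness cost in that regime?

We prove the following.

- **No error floor.** Our algorithm converges to stationarity under full or partial participation. It uses stateless clients and any batch size, and it needs no heterogeneity assumption (Theorem 4.3).
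- **No margin.** It suffices that losses lie in $[0,M]$ and that the initial utilities are positive (Theorem 4.5). The rate depends on a bound $H$ on the reciprocal harmonic mean of the utilities.
- **Optimality.** Finding an $\epsilon$-stationary point requires $\Omega(LH\Delta/\epsilon^2)$ rounds and $\Omega(LH^3\Delta\nu^2/\epsilon^4)$ samples (Theorem 4.6). Here $L$, $\Delta$ and $\nu$ are the smoothness, initial gap and noise level. These match our round bound and the leading term of our sample bound.
- **A fairness certificate.** For convex losses we bound the violation of PF directly, with the optimal number $\Theta(\epsilon^{-3})$ of client visits (Theorems 5.2 and 5.3).

When a fixed margin is available, compositional optimization methods can already remove the floor (Section 6). The new content is the margin-free theory and its tightness. All proofs are in Appendix A.

**Notations.** A *sample* $z\sim\mathcal D_i$ is a data point, or a whole mini-batch, of client $i$. We write $f_i(\theta)=\mathbb E\,\ell(\theta,z)$. The weights $p_i>0$ sum to one, and $p_{\min}=\min_ip_i$. Norms are Euclidean, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We set $\pi=+\infty$ where some utility vanishes, and fix $\Delta>0$ with $\Delta\ge\pi(\theta_0)-\inf\pi$. A point is $\epsilon$-stationary if $\|\nabla\pi\|\le\epsilon$. The symbols $O$ and $\Omega$ hide only absolute constants in formal statements.

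## 2 What the Existing Guarantee Leaves Open

### 2.1 The error floor

Theorem 4.4 of Zhang et al. (2023) makes the following assumptions:

- the losses lie in $[0,M/2]$;
- each $f_i$ is $L$-smooth and $L_0$-Lipschitz;
- single-example gradients and losses have variances at most $\sigma_i^2$ and $\sigma_{0,i}^2$;
- gradients and losses have bounded heterogeneity across clients.

Define

$$\widetilde L=\frac{6L}{M}+\frac{4L_0^2}{M^2},\qquad \widetilde\sigma_i^2=\frac{8}{M^4}\left(9M^2\sigma_i^2+4L_0^2\sigma_{0,i}^2\right).$$

With $K_i$ local steps and batch size $m$, their bound on $\min_t\mathbb E\|\nabla\pi(\theta_t)\|^2$ contains the term

$$\frac{12\|p\|^2}{11\mu-9}\sum_iK_i^2\left(\frac{\widetilde\sigma_i^2}{m}+2\widetilde\sigma^2\right).\tag{2.1}$$

Here $\mu=\sum_ip_iK_i$ under full participation, and $\widetilde\sigma$ measures heterogeneity. This term depends on neither the learning rate nor the number of rounds. One cause is that the batch gradient $\nabla\ell/(M-\ell)$ is a biased estimate of $\nabla f_i/u_i$.

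### 2.2 The margin

We call a uniform bound $u_i\ge\gamma>0$ a *margin*. Our analysis uses instead

$$h(\theta)=\sum_i\frac{p_i}{u_i(\theta)},$$

the reciprocal of the harmonic mean of the utilities. A margin gives $h\le1/\gamma$, but $h$ can be far smaller. If one of $n$ equally weighted clients has utility $M/n$ and the others have $M/2$, then $h\le3/M$ while $1/\gamma\ge n/M$.

| Result | Losses | Further condition | Conclusion |
|---|---|---|---|
| Zhang et al. (2023) | smooth, in $[0,M/2]$ | Lipschitz, bounded heterogeneity | floor (2.1) |
| Theorem 4.3 | smooth, in $[0,M]$ | $h\le H$ | no floor, in expectation |
| Theorem 4.5 | smooth, in $[0,M]$ | positive initial utilities | no floor, in probability |
| Theorem 5.2 | convex, in $[0,M]$ on a bounded domain | positive initial utilities | $\epsilon$-PF |

*Table 1: Guarantees for proportionally fair FL.*

## 3 Turning Client Weights into Local Work

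### 3.1 Two unbiased estimators

Unequal amounts of local work reweight the clients, an effect usually treated as a defect (Wang et al., 2020). We use it to produce the weight $1/u_i$ exactly, through inverse sampling (Haldane, 1945). Fix a client $i$ and a point $\theta$ with $u_i(\theta)>0$.

**The stopped sum $W$.** Draw samples $z_1,z_2,\dots$. After $z_k$, continue with probability $\ell(\theta,z_k)/M$ and otherwise stop. If $J$ samples were drawn, return

$$W=\frac1M\sum_{k=1}^J\nabla\ell(\theta,z_k).$$

The coin flips add variance even when the data are noiseless. The next estimator avoids this by using $W$ only to correct a ratio estimate.

**The corrected ratio $Z$.**

1. Draw samples until the accumulated utility $A=\sum_{k\le\tau}(M-\ell(\theta,z_k))$ first reaches at least $M$.
2. Draw $\tau$ fresh samples $z'_k$. Let $A'=\sum_{k\le\tau}(M-\ell(\theta,z_k'))$ and $Y=\sum_{k\le\tau}\nabla\ell(\theta,z'_k)$.
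3. Compute an independent $W$ and return

$$Z=\frac{Y+(A-A')W}{A}.$$

**Proposition 3.1 (exact gradients of the log-utility).** Suppose that $0\le\ell\le M$ and $\mathbb E\nabla\ell=\nabla f_i$. Let $s^2=\operatorname{Var}\nabla\ell<\infty$ and $s_0^2=\operatorname{Var}\ell$ at $\theta$, and put $g=\nabla f_i/u_i$. Then $\mathbb EW=\mathbb EZ=g$, and

$$\operatorname{Var}W\le\frac{2s^2}{Mu_i}+2\|g\|^2,\qquad \operatorname{Var}Z\le\frac{12\,(s^2+s_0^2\|g\|^2)}{Mu_i}.$$

In expectation, $W$ uses $M/u_i$ samples and $Z$ uses at most $5M/u_i$.

Neither estimator needs to know $u_i$ or a lower bound on it.

### 3.2 The algorithm

> **Algorithm 1 (Stopped PropFair).**
> **Input:** $\theta_0$, rounds $T$, learning rate $\eta$, local repetitions $K_i$.
>
> For $t=0,\dots,T-1$:
>
> 1. Select all clients (*full participation*), or draw $S$ clients i.i.d. from $p$ (*partial participation*).
> 2. Each selected client $i$ reports the average of $K_i$ fresh copies of $Z$ at $\theta_t$.
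> 3. Let $g_t$ be the $p$-weighted average of the reports (full), or their plain average (partial).
> 4. Set $\theta_{t+1}=\theta_t-\eta g_t$.
>
> **Output:** $\hat\theta$, uniform on $\{\theta_0,\dots,\theta_{T-1}\}$.

The *normalized* version sets $\theta_{t+1}=\theta_t-\eta g_t/\|g_t\|$, and does not move if $g_t=0$. Clients do not update the model locally. Our lower bounds do allow local updates.

## 4 The Optimization Side of Stopped PropFair

### 4.1 Curvature and noise

**Assumption 4.1.** We have $0\le\ell\le M$ on $\mathbb R^d$, and each $f_i$ is $L$-smooth. For every client, $\mathbb E\nabla\ell=\nabla f_i$, $\operatorname{Var}\nabla\ell\le\sigma_i^2$ and $u_i(\theta_0)>0$.

We measure noise by

$$\nu_i^2=\sup_{\theta:\,u_i(\theta)>0}\left\{\operatorname{Var}\nabla\ell+\frac{\|\nabla f_i\|^2}{u_i^2}\operatorname{Var}\ell\right\},$$

and fix $\nu\ge\max_i\nu_i$. The quantity $\nu_i$ plays the role of $M\widetilde\sigma_i$. It stays finite without a margin.

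**Proposition 4.2 (the harmonic mean controls the curvature).** Under Assumption 4.1:

1. $\|\nabla f_i\|^2\le2Lu_i$, and $\sqrt{u_i}$ is $\sqrt{L/2}$-Lipschitz;
2. $\nu_i^2\le\sigma_i^2+2LM$;
3. if $h\le H$ on a segment, then $\nabla\pi$ is $3LH$-Lipschitz on that segment.

### 4.2 Convergence results

**Theorem 4.3 (no error floor).** Suppose that Assumption 4.1 holds and $h\le H$ on $\mathbb R^d$. Let

$$\Sigma^2\ge\begin{cases}\displaystyle\frac{12}{M}\sup_\theta\sum_i\frac{p_i^2\nu_i^2}{K_iu_i(\theta)}&\text{for full participation},\\[3mm]\displaystyle\frac HS\left(\frac{12}{M}\max_i\frac{\nu_i^2}{K_i}+2L\right)&\text{for partial participation}.\end{cases}\tag{4.1}$$

With $\eta=\min\{1/(3LH),\sqrt{2\Delta/(3LH\Sigma^2T)}\}$, Algorithm 1 satisfies

$$\mathbb E\|\nabla\pi(\hat\theta)\|^2\le\frac{6LH\Delta}{T}+5\sqrt{\frac{LH\Delta\Sigma^2}{T}}.$$

To compare with Zhang et al. (2023), adopt their assumptions and let a sample be a batch of size $m$. We may take $H=2/M$, so that $3LH\le\widetilde L$, and we have $\nu_i^2\le M^2\widetilde\sigma_i^2/(8m)$. Under full participation, Theorem 4.3 gives

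$$\mathbb E\|\nabla\pi(\hat\theta)\|^2\le\frac{2\widetilde L\Delta}{T}+5\sqrt{\frac{\widetilde L\Delta}{T}\sum_i\frac{p_i^2\widetilde\sigma_i^2}{K_im}}.$$

Client $i$ processes at most $10K_i$ batches per round in expectation. The floor (2.1) and the heterogeneity parameter have both disappeared. With equal weights and $K_i=K$, the noise term decays as $1/\sqrt{nKmT}$.

**Corollary 4.4 (complexity).** In the setting of Theorem 4.3, let $\epsilon^2\le LH\min\{\Delta,1\}$. With a suitable participation mode and parameters, Algorithm 1 achieves $\mathbb E\|\nabla\pi(\hat\theta)\|^2\le\epsilon^2$. Its number of rounds $T$ and expected total number of samples $N$ satisfy

$$T=O\!\left(\frac{LH\Delta}{\epsilon^2}\right),\qquad N=O\!\left(\frac{LH^3\Delta\nu^2}{\epsilon^4}+\frac{LH^2M\Delta}{\epsilon^2}\min\left\{\frac1{p_{\min}},\frac{LH}{\epsilon^2}\right\}\right).\tag{4.2}$$

If a utility can vanish, no global bound on $h$ exists. A bound on one sublevel set is enough, and such a bound is always available.

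**Theorem 4.5 (no margin).** Suppose only that Assumption 4.1 holds. Let $H$ bound $h$ on $\mathcal S=\{\theta:\pi(\theta)\le\pi(\theta_0)+\Delta\}$. One may always take

$$H=\frac1M\exp\!\left(\frac{\pi(\theta_0)+\Delta+\log M}{p_{\min}}\right).\tag{4.3}$$

Let $\epsilon^2\le LH\min\{\Delta,p_{\min}\}$. With suitable parameters and probability at least $2/3$, the normalized Algorithm 1 returns an $\epsilon$-stationary point within the budgets (4.2). If $h\le H$ everywhere, the condition $\epsilon^2\le LH\min\{\Delta,1\}$ suffices.

### 4.3 Lower bounds

In each round of a *$(T,N,R)$-algorithm*, every client makes an adaptive sequence of local queries, and then all parties exchange arbitrary messages. A query $\theta$ returns $\ell(\theta,z)$ and $\nabla\ell(\theta,z)$ for a fresh sample $z$.

The algorithm may be randomized. Whatever answers it receives, it uses at most $T$ rounds and $N$ queries, and its queries and output stay within distance $R$ of $\theta_0$. The radius $R$ is arbitrary, but it is fixed before the dimension is chosen. The normalized Algorithm 1, halted at its sample budget, belongs to this class.

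**Theorem 4.6 (optimality).** There is an absolute constant $c>0$ with the following property. Fix $L,M>0$, $\nu\ge0$, $H\ge2/M$, $\Delta\le1$ and weights with $\max_ip_i\le2/3$. Let $\epsilon^2\le cLH\Delta$, and let $T,N,R$ be finite with

$$T\le c\,\frac{LH\Delta}{\epsilon^2}\qquad\text{or}\qquad N\le c\,\frac{LH^3\Delta\nu^2}{\epsilon^4}.$$

In a large enough dimension, every $(T,N,R)$-algorithm has an instance on which $\|\nabla\pi(\hat\theta)\|>\epsilon$ with probability at least $4/5$. The instance satisfies Assumption 4.1, with $h\le H$, $\nu_i\le\nu$ and $\pi(\theta_0)-\inf\pi\le\Delta$.

In this range the round bound in (4.2) is optimal. The sample bound is optimal whenever $\epsilon^2\le p_{\min}H\nu^2/M$ or $\nu^2\ge LM$. We do not claim that its second term is necessary.

The restriction $\Delta\le1$ is mild, since Jensen's inequality gives $\pi(\theta_0)-\inf\pi\le\log(MH)$. For $H=2/M$ it is no restriction, and the hard instance then satisfies the assumptions of Zhang et al. (2023).

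The exponential in (4.3) is also unavoidable, even when every client starts out well served.

**Corollary 4.7 (the worst-case cost of having no margin).** Consider instances of Assumption 4.1 with $L=M=1$, $p_i=1/n$ and $u_i(\theta_0)\ge1/2$. Let $n$ be large enough and $\epsilon\le1/(4\sqrt n)$. To find an $\epsilon$-stationary point with probability $2/3$, $O(4^n/\epsilon^2)$ rounds suffice. Every $(T,N,R)$-algorithm that does so needs $T=\Omega(e^{n/96}/(n^2\epsilon^2))$ in high dimension.

## 5 Certifying Proportional Fairness

With convex losses the dependence on $n$ disappears, and we can control fairness directly.

**Assumption 5.1.** The domain $\Theta$ is compact and convex, with diameter at most $D$. On $\Theta$, each $f_i$ is continuous and convex with subgradient $\nabla f_i=\mathbb E\nabla\ell$. Moreover, $0\le\ell\le M$ and $\mathbb E\|\nabla\ell\|^2\le G^2$ on $\Theta$. The initial point $\theta_0\in\Theta$ has $u_i(\theta_0)\ge u_\circ>0$ for all $i$.

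Put $\rho=GD/u_\circ$, and define

$$\operatorname{Gap}(\hat\theta)=\max_{\theta\in\Theta}\sum_ip_i\,\frac{u_i(\theta)-u_i(\hat\theta)}{u_i(\hat\theta)}.$$

The gap is $+\infty$ if some $u_i(\hat\theta)=0$. It is nonnegative, and it vanishes exactly at PF solutions. We call $\hat\theta$ $\epsilon$-PF if its gap is at most $\epsilon$.

> **Algorithm 2 (Buffered Stopped PropFair).**
> **Input:** accuracy $\epsilon\in(0,1]$.
>
> Set $\alpha=\epsilon/3$, $B=G/(\alpha u_\circ)$, $\eta=1/(4B^2)$ and $V=\lceil4\rho^2/\alpha^3\rceil$. Let $\Theta_\alpha=(1-\alpha)\Theta+\alpha\theta_0$, and start with the buffer $b=0$.
>
> For $k=0,\dots,V-1$:
>
> 1. Visit a client drawn from $p$. Add its stopped sum $W_k$, computed at $\theta_k$, to $b$.
> 2. If $\|b\|\ge B$, set $\theta_{k+1}=\operatorname{Proj}_{\Theta_\alpha}(\theta_k-\eta b)$ and reset $b=0$. Otherwise set $\theta_{k+1}=\theta_k$.
>
> **Output:** $\hat\theta=\frac1V\sum_{k<V}\theta_k$.

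**Theorem 5.2 (approximate PF).** Under Assumption 5.1, Algorithm 2 makes $V=\lceil108\rho^2/\epsilon^3\rceil$ client visits and achieves $\mathbb E\operatorname{Gap}(\hat\theta)\le\epsilon$. In expectation it uses at most $2MV/u_\circ$ samples and $\epsilon V$ model updates.

The proof pairs two terms that are both proportional to $h$. One is the variance caused by poorly served clients. The other is the gain those clients receive from mixing with $\theta_0$. Our learning rate makes them cancel.

**Theorem 5.3 (the exponent three is optimal).** There is an absolute constant $c>0$ such that the following holds for all $\rho\ge5$ and $\epsilon\le1/32$. There is a family of instances of Assumption 5.1 with $GD/u_\circ\le\rho$ and $M=4u_\circ$ on which every randomized algorithm making at most $c\rho^2/\epsilon^3$ visits has worst-case $\mathbb E\operatorname{Gap}(\hat\theta)>\epsilon$.

This holds even if the utilities are affine, clients are chosen adaptively, and a visit reveals the client's entire utility function.

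By comparison, stochastic gradient descent minimizes the *average* loss with a number of visits of order $\epsilon^{-2}$. The extra factor $1/\epsilon$ is the cost of finding rare clients who could gain a lot in relative terms.

## 6 Related Work

**Log-utility objectives.** Chaudhury et al. (2022) show that for concave utilities the minimizer of $\pi$ is core-stable. They choose $M$ only slightly above the largest loss, so their margin is very small. Dehghanpour et al. (2026) study the same objective across tasks. Under a positive-slack condition they prove an $O(T^{-1/2})$ bound plus a term for the error in reported losses, and they give sufficient conditions for preserving the slack.

**Compositional optimization.** Convergence without a floor is known for sums of smooth Lipschitz functions of expectations (Wang and Yang, 2022; Jiang et al., 2022), including federated versions (Gao et al., 2022; Khanduri et al., 2023). Unbiased gradients of compositions are available through multilevel Monte Carlo (Blanchet et al., 2017). The logarithm is Lipschitz and smooth only under a margin $\gamma$, with constants $1/\gamma$ and $1/\gamma^2$. The $\epsilon^{-3}$ stationarity rates in this literature use mean-square smoothness and evaluate one sample at several points, which is a stronger oracle than ours. For the average loss, Cheng et al. (2024) obtain a heterogeneity-free rate of the same form as Theorem 4.3.

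**Sampling until success.** Inverse sampling is classical (Haldane, 1945). Related adaptive sampling schemes target log-success objectives in reinforcement learning (Xiong et al., 2025). Tajwar et al. (2026) give a fixed-budget estimator that is unbiased for a truncated logarithm.

**Proof techniques.** The inequality in Proposition 4.2(1) is the standard self-bounding property of nonnegative smooth functions. Our descent arguments follow Ghadimi and Lan (2013) and Cutkosky and Mehta (2020).

Theorem 4.6 builds on the chain of Carmon et al. (2020), the noisy frontier of Arjevani et al. (2023), and the alternating split of Arjevani and Shamir (2015). We add a randomized rounding step, which keeps every sample loss bounded at every noise level.

Theorem 5.2 uses the regret bound of Zinkevich (2003). Mixing with a baseline comes from portfolio selection (Helmbold et al., 1998), where Tsai et al. (2023) obtain a dimension-dependent regret of order $T^{2/3}$ up to logarithms.

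## 7 Conclusions

Letting poorly served clients sample longer removes the error floor of PropFair and the need for a margin. For non-convex losses, the harmonic mean of the utilities determines the cost. For convex losses, approximate PF costs $\Theta(\epsilon^{-3})$ client visits.

Our results need bounded losses, so they do not cover the huberized objective with unbounded losses. We have not evaluated the algorithms empirically.

## Broader Impact Statement

The proposed estimators assign more computation to clients with lower utility. A deployment should account for this burden, and for what running times may reveal about a client's loss.

## A Proofs

We use Wald's identities. Let $X_1,X_2,\dots$ be i.i.d., square integrable and adapted to a filtration, with each $X_k$ independent of the past. If $\tau$ is a stopping time with finite mean, then

$$\mathbb E\sum_{k\le\tau}X_k=\mathbb E\tau\,\mathbb EX_1,\qquad \mathbb E\Big\|\sum_{k\le\tau}(X_k-\mathbb EX_1)\Big\|^2=\mathbb E\tau\operatorname{Var}X_1.$$

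### A.1 Proof of Proposition 3.1

We drop the client index.

**The stopped sum.** The count $J$ is geometric with success probability $u/M$. Hence $\mathbb EJ=M/u$ and $\operatorname{Var}J\le M^2/u^2$. Wald's first identity gives $\mathbb EW=\nabla f/u=g$. Moreover,

$$W-g=\frac1M\sum_{k\le J}\big(\nabla\ell(\theta,z_k)-\nabla f\big)+\frac{J-\mathbb EJ}{M}\nabla f.$$

The two terms have second moments $s^2/(Mu)$ and at most $\|g\|^2$. This proves the bound on $\operatorname{Var}W$.

**The corrected ratio.** We have $M\le A\le2M$. Applying Wald's identity to $\min\{\tau,k\}$ and letting $k\to\infty$ gives $\mathbb E\tau\le2M/u$. The expected cost is therefore $2\mathbb E\tau+\mathbb EJ\le5M/u$.

Write $v^2=s^2+s_0^2\|g\|^2$, and decompose

$$A(Z-g)=(Y-A'g)+(A-A')(W-g).\tag{A.1}$$

Given step 1, the first term is a sum of $\tau$ independent copies of $\nabla\ell-(M-\ell)g$. Each copy has mean zero and second moment at most $2v^2$. The second term has mean zero given steps 1 and 2. Since step 1 determines $A$, we get $\mathbb EZ=g$. The two terms are also orthogonal in $L^2$.

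The first term has second moment at most $4v^2M/u$. For the second term, Wald's second identity and the freshness of step 2 give

$$\mathbb E(A-A')^2=\mathbb E(A-\tau u)^2+\mathbb E(A'-\tau u)^2=2s_0^2\,\mathbb E\tau\le\frac{4s_0^2M}{u}.$$

Also $s_0^2\le\mathbb E(M-\ell)^2\le Mu$, so $s_0^2\operatorname{Var}W\le2v^2$. The second term in (A.1) thus has second moment at most $8v^2M/u$. Using $A\ge M$ yields $\operatorname{Var}Z\le12v^2/(Mu)$. ∎

### A.2 Proof of Proposition 4.2

1. Nonnegativity and smoothness give
$$0\le u_i\big(\theta-\nabla u_i(\theta)/L\big)\le u_i(\theta)-\frac{\|\nabla u_i(\theta)\|^2}{2L}.$$
Hence, with $r=\|\theta'-\theta\|$,
$$u_i(\theta')\le u_i(\theta)+r\sqrt{2Lu_i(\theta)}+\frac{Lr^2}2=\Big(\sqrt{u_i(\theta)}+r\sqrt{L/2}\Big)^2.$$
2. Combine part 1 with $\operatorname{Var}\ell\le Mu_i$.
3. Traverse the segment at unit speed. On it $u_i\ge p_i/H$, so $\nabla f_i/u_i$ is Lipschitz along it. Almost everywhere, its derivative has norm at most $L/u_i+\|\nabla f_i\|^2/u_i^2\le3L/u_i$. Sum with weights $p_i$ and integrate. ∎

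### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Conditionally on the past, $g_t$ has mean $\nabla\pi(\theta_t)$ by Proposition 3.1. Under full participation, independence across clients gives

$$\operatorname{Var}g_t\le\frac{12}M\sum_i\frac{p_i^2\nu_i^2}{K_iu_i(\theta_t)}\le\frac{12h(\theta_t)}{M}\max_i\frac{p_i\nu_i^2}{K_i}.\tag{A.2}$$

Under partial participation we bound the variance of one report by its second moment. With Proposition 4.2(1), this gives

$$\operatorname{Var}g_t\le\frac1S\sum_ip_i\left(\frac{12\nu_i^2}{MK_iu_i}+\frac{\|\nabla f_i\|^2}{u_i^2}\right)\le\frac{h(\theta_t)}S\left(\frac{12}M\max_i\frac{\nu_i^2}{K_i}+2L\right).\tag{A.3}$$

In both cases the variance is at most $\Sigma^2$. Since $\pi$ is $3LH$-smooth and $\eta\le1/(3LH)$,

$$\mathbb E\pi(\theta_{t+1})\le\mathbb E\pi(\theta_t)-\frac\eta2\mathbb E\|\nabla\pi(\theta_t)\|^2+\frac{3LH\eta^2\Sigma^2}{2}.$$

Summing over $t$ and substituting $\eta$,

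$$\mathbb E\|\nabla\pi(\hat\theta)\|^2\le\frac{2\Delta}{\eta T}+3LH\eta\Sigma^2\le\frac{6LH\Delta}{T}+2\sqrt{\frac{6LH\Delta\Sigma^2}{T}}.$$

As $2\sqrt6<5$, the theorem follows.

For the corollary, take $T=\lceil36LH\Delta/\epsilon^2\rceil$ and $\Sigma=\epsilon$. The bound is then at most $\epsilon^2/6+5\epsilon^2/6$. There are two ways to satisfy (4.1).

- *Full participation.* Take $K_i=\max\{1,\lceil12p_iH\nu^2/(M\epsilon^2)\rceil\}$. A round costs at most $5M\sum_iK_i/u_i\le60H^2\nu^2/\epsilon^2+5MH/p_{\min}$ samples in expectation.
- *Partial participation.* Take $K_i=1$ and $S=\lceil H(12\nu^2/M+2L)/\epsilon^2\rceil$. A round costs at most $5MHS=O(H^2(\nu^2+LM)/\epsilon^2)$ samples in expectation.

The cheaper choice gives (4.2). ∎

### A.4 Proof of Theorem 4.5

Every term of $\sum_ip_i\log(M/u_i)=\pi+\log M$ is nonnegative. On $\mathcal S$ we therefore have $p_i\log(M/u_i)\le\pi(\theta_0)+\Delta+\log M$, which proves (4.3).

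Put $\delta=\epsilon/1100$, $\eta=\delta/(LH)$ and $T=\lceil16\Delta/(\eta\epsilon)\rceil$. Then $T\eta\le17\Delta/\epsilon$. Choose $K_i$ or $S$ as in Section A.3, with $\delta$ in place of $\epsilon$. Let $e_t=g_t-\nabla\pi(\theta_t)$. By (A.2) and (A.3), the conditional mean of $\|e_t\|$ is at most $\delta$ whenever $\theta_t\in\mathcal S$.

Suppose that $\theta_t\in\mathcal S$. Then $u_i(\theta_t)\ge p_{\min}/H$, and the condition on $\epsilon$ gives $\eta\sqrt{L/2}\le\frac12\sqrt{u_i(\theta_t)}$. By Proposition 4.2(1), $u_i\ge u_i(\theta_t)/4$ along the step, so $h\le4H$ there. This is the only use of $\epsilon^2\le LHp_{\min}$ beyond $\epsilon^2\le LH$, and it is unnecessary if $h\le H$ everywhere.

The inner product of $\nabla\pi(\theta_t)$ with the normalized $g_t$ is at least $\|\nabla\pi(\theta_t)\|-2\|e_t\|$, also when $g_t=0$. Proposition 4.2(3) now gives

$$\pi(\theta_{t+1})\le\pi(\theta_t)-\eta\|\nabla\pi(\theta_t)\|+2\eta\|e_t\|+6\eta\delta.\tag{A.4}$$

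Let $t^*$ be the minimum of $T$ and the first time that $\theta_t\notin\mathcal S$. Define

$$X=\sum_{t<t^*}\big(2\eta\|e_t\|+6\eta\delta\big).$$

Then $\mathbb EX\le8T\eta\delta\le\Delta/8$, so $X\le\Delta$ with probability at least $7/8$. On this event, summing (A.4) shows that $\theta_{t^*}\in\mathcal S$. Hence $t^*=T$, and

$$\frac1T\sum_{t<T}\|\nabla\pi(\theta_t)\|\le\frac{2\Delta}{\eta T}\le\frac\epsilon8.$$

At most a fraction $1/8$ of these iterates can fail to be $\epsilon$-stationary.

The expected number of samples used before $t^*$ obeys (4.2). It exceeds twelve times that bound with probability at most $1/12$. The total failure probability is at most $1/8+1/8+1/12=1/3$. ∎

### A.5 Proof of Theorem 4.6

**Part I: the chain.** We use two functions from Carmon et al. (2020):

$$\Psi(t)=\begin{cases}0,&t\le1/2,\\ \exp\!\big(1-(2t-1)^{-2}\big),&t>1/2,\end{cases}\qquad\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds.$$

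Both are smooth, nonnegative and nondecreasing. They are bounded together with their first two derivatives. Define the link

$$\Lambda(s,t)=\Psi(s)\Phi(t)-\Psi(-s)\Phi(-t).$$

It vanishes together with its gradient when $|s|\le1/2$. Both of its partial derivatives are nonnegative. Moreover, $\partial_t\Lambda>1$ when $|s|\ge1$ and $|t|<1$.

Since $\max_ip_i\le2/3$, we can split the clients into two groups, each of weight at least $1/3$. Let $I_i$ be the odd indices in $\{1,\dots,k\}$ for the first group and the even indices for the second. For $x\in\mathbb R^k$, with $x_0=1$, set

$$\chi_j(x)=\Big(1-\sum_{l\ge j}(4|x_l|-1)_+^2\Big)_+^2,$$

$$F_i=\sum_{j\in I_i}\Lambda(x_{j-1},x_j),\qquad Q_i=\sum_{j\in I_i}\chi_j(x)\Lambda(x_{j-1},x_j),\qquad P_i=F_i-Q_i.$$

Each $\chi_j$ is $C^1$, takes values in $[0,1]$, and satisfies $\|\nabla\chi_j\|\le16$. The $j$th term of $Q_i$ and its gradient vanish unless $|x_{j-1}|>1/2$ and $|x_l|<1/2$ for all $l\ge j$. At most one $j$ meets this condition. The Hessian of $F_i$ is tridiagonal with bounded entries. Hence there is an absolute constant $C\ge1$ such that $F_i$ is $C$-smooth and

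$$|F_i|\le Ck,\qquad\|\nabla F_i\|\le C\sqrt k,\qquad|Q_i|\le C,\qquad\|\nabla Q_i\|\le C.$$

Consider the open set where $|x_l|<1/4$ for all $l>j$. There $\chi_l=1$ for $l>j$, and all links beyond $j+1$ vanish. We obtain the following property.

> **(★)** On this set, $P_i$ depends only on $x_1,\dots,x_j$, and $Q_i$ depends only on $x_1,\dots,x_{j+1}$. If $j+1\notin I_i$, then $Q_i$ also depends only on $x_1,\dots,x_j$.

**Part II: randomized rounding.** Let $\kappa(t)=(3t-t^3)/2$ on $[-1,1]$ and $\kappa(t)=\operatorname{sign}(t)$ elsewhere. For $q\in(0,1)$ and $\xi$ uniform on $[-2C,2C]$, define

$$r(y,\xi)=2C\,\kappa\!\left(\frac{y-\xi}{qC}\right),\qquad\widetilde F_i(x,\xi)=P_i(x)+r(Q_i(x),\xi).$$

For $|y|\le C$, the window $|\xi-y|\le qC$ lies inside $(-2C,2C)$. Since $\kappa$ is odd, $\mathbb Er=y$ and $\mathbb E\,\partial_yr=1$. Since $0\le\partial_yr\le3/q$, we also have $\mathbb E(\partial_yr)^2\le3/q$. Thus $\widetilde F_i$ and $\nabla\widetilde F_i$ are unbiased for $F_i$ and $\nabla F_i$, and

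$$|\widetilde F_i|\le4Ck,\qquad\operatorname{Var}\widetilde F_i\le4C^2,\qquad\operatorname{Var}\nabla\widetilde F_i\le3C^2/q.$$

For $q=1$ we use the noiseless function $\widetilde F_i=F_i$ instead.

**Part III: scaling.** Set

$$\lambda=\frac{6C\epsilon}{LH},\qquad a=6\epsilon\lambda,\qquad k=\left\lfloor\frac{\Delta}{8Ca}\right\rfloor,\qquad q=\min\left\{1,\frac{111C^2\epsilon^2}{H^2\nu^2}\right\}.$$

For small enough $c$ we have $k\ge1$, and so $k\ge LH\Delta/(576C^2\epsilon^2)$. Let $U\in\mathbb R^{d\times k}$ have uniformly random orthonormal columns. Take $\theta_0=0$, write $x=U^\top\theta/\lambda$, and define the loss of client $i$ by

$$M-\ell(\theta,(i,\xi))=\frac1H\left(\frac32+a\widetilde F_i(x,\xi)\right).$$

We check that this instance belongs to the stated class.

- Since $a|\widetilde F_i|\le\Delta/2\le1/2$, every sample utility lies in $[1/H,2/H]$. Hence $0\le\ell\le M$ and $h\le H$.
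- Each $f_i$ is smooth with constant $aC/(H\lambda^2)=L$.
- The logarithm is $1$-Lipschitz on $[1,2]$, so $\pi(0)-\inf\pi\le2aCk\le\Delta$.
- If $q=1$, there is no noise. Otherwise, using $a^2k\le(ak)^2\le1/(64C^2)$,
$$\nu_i^2\le\frac{108C^2\epsilon^2}{H^2q}+\frac{4C^2a^2}{H^2}\cdot36\epsilon^2C^2k\le\frac{111C^2\epsilon^2}{H^2q}=\nu^2.$$

Suppose that $|x_k|<1$, and let $j\ge1$ be the first index with $|x_j|<1$. Write $\partial$ for the derivative along column $j$ of $U$. Then $\partial u_i\ge0$ for all clients, and $\partial u_i>6\epsilon/H$ whenever $j\in I_i$. Therefore

$$\|\nabla\pi(\theta)\|\ge\sum_ip_i\frac{\partial u_i}{u_i}>\epsilon.\tag{A.5}$$

It remains to show that the output has $|x_k|<1$ with probability at least $4/5$.

**Part IV: hiding the chain.** Let $U^{[j]}$ and $x^{[j]}$ denote $U$ and $x$ with all columns or coordinates beyond $j$ set to zero. We define an *ideal run* in which each client has a level, initially $0$.

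- A query by client $i$ at level $j$ is *informative* if $q=1$ or $|\xi-Q_i(x^{[j]})|\le2qC$.
- If the query is informative and $j+1\in I_i$, the client advances to level $j+1$.
- The query is answered using $U^{[j']}$ in place of $U$, where $j'$ is the client's resulting level.
- After each round, all levels are raised to their maximum. The output counts as a query at the final level.

By parity, the maximum level rises by at most one per round. Each query is informative with conditional probability at most $q$. For small enough $c$, the hypothesis gives $T<k$ or $N\le k/(10q)$. In either case the final level is below $k$ with probability at least $9/10$.

Let $\mathcal E$ be the event that every query in the ideal run, made at some level $j$, has $|x_l|<q/4$ for all $l>j$. We claim that on $\mathcal E$ the ideal answers equal the true answers.

If $j+1\notin I_i$ or the query is informative, this follows from (★). Otherwise (★) gives $|Q_i(x)-Q_i(x^{[j]})|\le qC/4$. Both values then lie on the same side of $\xi$, at distance more than $qC$. The rounding term is therefore the same constant near $x$ and near $x^{[j]}$, and (★) handles $P_i$. This proves the claim. By induction, the true and ideal runs coincide on $\mathcal E$.

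To bound $\Pr(\mathcal E)$, label queries by their round, client and position in that client's local sequence. Attach an independent $\xi$ to each label. Including the output, there are at most $TnN+1$ labels.

Fix a label and a column index $l$. Repeat the ideal run with the same randomness but with $U^{[l-1]}$ in place of $U$. Let $\theta'$ be the query with this label, or $0$ if there is none. Suppose that in the original ideal run the label occurs at a level below $l$. Then all earlier rounds, and this client's earlier answers in the current round, used only $U^{[l-1]}$. So the query equals $\theta'$.

Given $U^{[l-1]}$ and the other randomness, $\theta'$ is fixed. Column $l$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Markov's inequality and a union bound give

$$\Pr(\mathcal E^c)\le(TnN+1)\,k\cdot\frac{16R^2}{q^2\lambda^2(d-k)}.$$

This is at most $1/10$ for large $d$. With probability at least $4/5$ the output therefore has $|x_k|<1$, and (A.5) applies. Averaging over $U$ yields a fixed instance. ∎

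### A.6 Proof of Corollary 4.7

For the upper bound, apply Theorem 4.5 with $\Delta=\log2$ and $H=4^n$.

For the lower bound, put $\beta=\sqrt{n/48}$ and $\gamma=e^{-\beta^2/2}=e^{-n/96}$. Take the noiseless instance of Section A.5 with two equally weighted clients, $L=M=\Delta=1$, $H=1/\gamma$ and accuracy $n\epsilon$. These parameters are admissible for large $n$. Call its utilities $v_1(y),v_2(y)\in[\gamma,2\gamma]$. For $\theta=(s,y)$, define

$$u_i=\tfrac12e^{-s^2/2}+v_i(y)\quad(i=1,2),\qquad u_i=\tfrac12+\tfrac14\sin(s/\beta)\quad(i\ge3).$$

For large $n$ these utilities are $1$-smooth, lie in $[0,1]$, and are at least $1/2$ at $\theta_0=0$.

If $|s|\le\beta$, then $\partial_s\log u_i\ge1/(6\beta)$ for $i\ge3$, and $|\partial_s\log u_i|\le\beta$ for $i=1,2$. Hence

$$-\partial_s\pi\ge\frac1{12\beta}-\frac{2\beta}n=\frac1{24\beta}>\frac1{4\sqrt n}\ge\epsilon.$$

If $|s|>\beta$, then $u_i\le\frac32v_i$ for $i=1,2$. Whenever $y$ has $|x_k|<1$, both terms in (A.5) are nonnegative, and so

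$$\|\nabla\pi\|>\frac2n\cdot\frac23\cdot n\epsilon>\epsilon.$$

An algorithm for this instance can be simulated on $(v_1,v_2)$ in the same number of rounds. By Part IV of Section A.5, its output has $|x_k|<1$ with probability at least $4/5$ unless $T>c/(\gamma n^2\epsilon^2)$. ∎

### A.7 Proof of Theorem 5.2

**Moments.** By concavity and nonnegativity, $u_i\ge\alpha u_\circ$ on $\Theta_\alpha$. For client $i$, Wald's identity gives $\mathbb E\|W\|\le G/u_i$. Proposition 3.1 and $u_i\le M$ give

$$\mathbb E\|W\|^2\le\frac{3G^2}{u_i^2}\le\frac{3GB}{u_i}.$$

With $\mathcal H=\sum_{k<V}\mathbb Eh(\theta_k)<\infty$, we obtain

$$\sum_k\mathbb E\|W_k\|\le G\mathcal H,\qquad\sum_k\mathbb E\|W_k\|^2\le3GB\mathcal H.\tag{A.6}$$

Let $b_1,b_2,\dots$ be the buffers used in updates, followed by the final unused buffer. Before each addition we have $\|b\|<B$. Adding $W_k$ thus increases $\|b\|^2$ by at most $2B\|W_k\|+\|W_k\|^2$. By (A.6),

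$$\mathbb E\sum_j\|b_j\|^2\le5GB\mathcal H.$$

**Upper bound on the regret.** Define

$$\mathrm{Reg}=\max_{y\in\Theta_\alpha}\sum_k\langle\nabla\pi(\theta_k),\theta_k-y\rangle.$$

The model is constant while a buffer fills. Nonexpansiveness of the projection, with one virtual update for the last buffer, gives for every $y\in\Theta_\alpha$

$$\sum_k\langle W_k,\theta_k-y\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_j\|b_j\|^2.$$

The errors $e_k=W_k-\nabla\pi(\theta_k)$ are martingale differences. For every $y\in\Theta_\alpha$,

$$\sum_k\langle e_k,y-\theta_k\rangle\le\sum_k\langle e_k,\theta_0-\theta_k\rangle+\frac{D^2}{2\eta}+\frac\eta2\Big\|\sum_ke_k\Big\|^2.$$

The first sum on the right has mean zero, and $\mathbb E\|\sum_ke_k\|^2\le3GB\mathcal H$. Neither right-hand side depends on $y$. Adding the two inequalities gives

$$\mathbb E\,\mathrm{Reg}\le\frac{D^2}\eta+4\eta GB\mathcal H=\frac{4\rho^2}{\alpha^2}+\alpha u_\circ\mathcal H\le\alpha V+\alpha u_\circ\mathcal H.\tag{A.7}$$

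**Lower bound on the regret.** Concavity of the utilities gives

$$\langle\nabla\pi(\theta_k),\theta_k-y\rangle\ge\sum_ip_i\frac{u_i(y)}{u_i(\theta_k)}-1.\tag{A.8}$$

Let $\theta$ attain $\operatorname{Gap}(\hat\theta)$, and take $y=(1-\alpha)\theta+\alpha\theta_0$. Then $u_i(y)\ge(1-\alpha)u_i(\theta)+\alpha u_\circ$. Since $1/u_i$ is convex on $\Theta_\alpha$, we have $\sum_k1/u_i(\theta_k)\ge V/u_i(\hat\theta)$. Hence

$$\mathrm{Reg}\ge(1-\alpha)V\big(1+\operatorname{Gap}(\hat\theta)\big)+\alpha u_\circ\sum_kh(\theta_k)-V.$$

Take expectations and compare with (A.7). The terms $\alpha u_\circ\mathcal H$ cancel, leaving

$$\mathbb E\operatorname{Gap}(\hat\theta)\le\frac{2\alpha}{1-\alpha}\le\epsilon.$$

**Cost.** Taking $y=\theta_0$ in (A.8) gives $\mathbb E\,\mathrm{Reg}\ge u_\circ\mathcal H-V$. With (A.7) and $\alpha\le1/3$, this implies $u_\circ\mathcal H\le2V$. The expected number of samples is therefore $M\mathcal H\le2MV/u_\circ$.

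Each update consumes reports whose norms sum to at least $B$. So the expected number of updates is at most $G\mathcal H/B=\alpha u_\circ\mathcal H\le\epsilon V$. ∎

### A.8 Proof of Theorem 5.3

**The instances.** Let $m=\lceil1/\epsilon\rceil-1$ and $a=1/m$, so that $\epsilon<a\le2\epsilon\le1/16$. Put

$$\Gamma=\rho/5\ge1,\qquad k=\lfloor\Gamma^2/(16a)^2\rfloor,\qquad n=mk.$$

Then $n\ge\Gamma^2/(512a^3)=\Omega(\rho^2/\epsilon^3)$. Choose $d\ge8\Gamma^2/a^2$, and let

$$\Theta=\big\{(s,x)\in[0,1]\times[0,16a/\Gamma]^d:\ \|x\|\le1\big\},\qquad\theta_0=(1/2,0).$$

All clients have weight $1/n$. A uniformly random set of $k$ clients is *rare*. Each rare client $i$ receives an independent uniform coordinate $c_i\in\{1,\dots,d\}$ and has utility $s+\Gamma x_{c_i}$. Every other client has utility $1-s$.

Assumption 5.1 holds with $M=2$, $u_\circ=1/2$, $D=\sqrt3$ and $G=\sqrt2\,\Gamma$. In particular, $GD/u_\circ\le\rho$.

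**Most rare clients are missed.** Suppose that an algorithm makes at most $n/8$ visits and outputs $(\hat s,\hat x)$. By adding visits we may assume that it sees exactly $\lfloor n/8\rfloor$ distinct clients. By exchangeability, it sees at most $k/8$ rare clients in expectation.

At most $\Gamma^2/a^2\le d/8$ coordinates satisfy $\Gamma\hat x_l>a$. The coordinate of an unvisited rare client is uniform given the output. So the expected number of rare clients with $\Gamma\hat x_{c_i}>a$ is at most $k/4$. By Markov's inequality, with probability at least $1/2$, at least $k/2$ rare clients have utility at most $\hat s+a$.

**The gap.** On this event, compare the output with the point that has $s=0$, value $16a/\Gamma$ in every coordinate $c_i$, and zero elsewhere. This point lies in $\Theta$ by the choice of $k$. Writing $t=\hat s+a$, and using $1/(1-\hat s)\ge1+\hat s$,

$$1+\operatorname{Gap}(\hat s,\hat x)\ge\frac{1-a}{1-\hat s}+\frac a2\cdot\frac{16a}{t}\ge1-2a+\frac t2+\frac{8a^2}{t}\ge1+2a.$$

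The gap is always nonnegative, so its expectation is at least $a>\epsilon$. Averaging over the random instance completes the proof. ∎
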